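\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{The Optimal Exponent of the Average Convergence Rate of Landscape-invariant Evolutionary Programming Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average convergence rate (ACR) describes the reduction per generation of the expected error of an evolutionary algorithm. Chen and He proved that the ACR of elitist evolutionary programming tends to zero if mutation is landscape-invariant and has a bounded continuous density. This paper determines how slowly the ACR can tend to zero when neither the mutation law nor the selection rule is restricted. The objective function has finitely many optimal solutions and satisfies a H\"older error bound. Three results are obtained. (1) For every invariant mutation and almost every initial population, the ACR over $t$ generations is at most $O((\ln t/t)^{1/3})$. The exponent $1/3$ is attained by a (1+1) algorithm on a Lipschitz function. (2) If the algorithm may choose adaptively among $\kappa_t$ mutation laws in the first $t$ generations, the bound becomes $O((\kappa_t^2\ln t/t)^{1/3})$, and its exponents are again optimal. In particular, a linear ACR requires $\Omega(\sqrt{t/\ln t})$ laws. (3) For regular invariant mutation, which includes all bounded densities and all Gaussian and Cauchy scale mixtures, the positive part of the ACR is square-summable. Conversely, every non-increasing square-summable rate is achieved on the sphere function.
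\end{abstract}

\begin{highlights}
\item Invariant mutation can achieve an ACR of order $t^{-1/3+o(1)}$, and no better.
\item A linear ACR needs at least $t^{1/2-o(1)}$ mutation laws in $t$ generations.
\item For regular invariant mutation, square-summability is the exact limit on the ACR.
\end{highlights}

\end{frontmatter}

\section{Introduction}

How fast can an evolutionary algorithm (EA) converge if it does not adapt its mutation? In continuous optimization, the speed can be measured by the expected approximation error $e_t$ after $t$ generations, or by the average convergence rate (ACR) of He and Lin~\cite{HeLin},
\[
ACR_t=1-(e_t/e_0)^{1/t}.
\]
The ACR is called linear if its limit inferior is positive, and sublinear if it tends to zero.

Chen and He~\cite{ChenHe} related this distinction to the mutation operator of elitist evolutionary programming (EP). Positive landscape-adaptive mutation gives a linear ACR. Landscape-invariant mutation, whose law is the same at all points, gives a sublinear ACR~\cite[Theorem~3]{ChenHe}. The latter theorem states no rate, and it assumes a bounded continuous density. This assumption excludes the fastest invariant operators, which put substantial probability on arbitrarily small step sizes.

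The current paper answers three questions. How large can the ACR be under an arbitrary invariant mutation? How many mutation laws are needed for a linear ACR? Exactly which rates are possible with the usual kinds of invariant mutation?

The answer to the first question is $t^{-1/3}$, up to logarithmic factors. The upper bound holds for every selection rule, even one that knows the optimal solutions. The answer to the second is $\sqrt t$ laws in $t$ generations, again up to a logarithmic factor. The answer to the third is a series test: a non-increasing rate $a_t$ can be achieved if and only if $\sum_t a_t^2<\infty$. Thus mixing Gaussian step sizes leads to the exponent $1/2$, but this is not the limit of invariant mutation.

The paper has the following structure. Section~\ref{secWork} discusses earlier work. Section~\ref{secGeneral} proves the general upper bound. Section~\ref{secCase} constructs a problem on which its exponents are attained. Section~\ref{secRegular} analyzes regular mutation, and Section~\ref{secConclusions} gives the conclusions.

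\section{Literature Review of Search without Adaptation}
\label{secWork}

Tar\l owski~\cite{Tar17} studied lazy convergence of Markov search, in which the probability of an improvement tends to zero near the optimum. He later characterized the asymptotic convergence rate of random search and showed that some algorithms cannot converge linearly on any nontrivial continuous problem~\cite{Tar24}. Like the theorem of Chen and He, this concerns the limiting value of $e_t^{1/t}$. The present paper concerns the speed at which the limit is approached.

Tikhomirov~\cite{Tik06,Tik07} estimated the convergence rate of homogeneous monotone Markov search, for which suitable search distributions reach accuracy $\varepsilon$ in a number of steps polylogarithmic in $1/\varepsilon$. He also proved that a wide class of symmetric methods needs at least order $|\ln\varepsilon|$ evaluations~\cite{Tik11}. That lower bound is compatible with a linear ACR.

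Rowe and Hidovi\'c~\cite{Rowe} proposed a mutation that makes all orders of magnitude in a given range equally likely. Dietzfelbinger, Rowe, Wegener and Woelfel~\cite{DRWW} proved a matching lower bound, which is the closest quantitative result to this paper. They considered a token on an interval of length $n$, integer or real, which takes steps from a fixed law towards $0$ whenever they do not overshoot. The best law has an expected hitting time of $\Theta(\log^2 n)$. This corresponds to the exponent $1/2$, in one dimension and for one acceptance rule. The potential function in Section~\ref{secRegular} is adapted from theirs. In discrete optimization, Doerr, Doerr and K\"otzing~\cite{DDK} used summable sequences to describe the cost of an unknown solution length.

For evolution strategies with step-size adaptation, linear convergence has been proved on increasingly broad classes of functions~\cite{Auger,Morinaga,Gissler}. The number of step sizes available to these algorithms is unbounded. Corollary~\ref{corMain} shows how fast the number of laws must grow for EP to have a linear ACR.

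Two other ideas are borrowed. The greedy construction of a generalized arithmetic progression in Lemma~\ref{lemSet} is in the spirit of the inverse Littlewood--Offord arguments of Tao and Vu~\cite{TaoVu}. The choice of step size in Lemma~\ref{lemStage} follows the classical analysis of the (1+1) evolution strategy on a high-dimensional sphere function~\cite{Jag}. To the best of our knowledge, no earlier work gives a rate for arbitrary mutation laws and selection rules, or an invariant mutation that beats the exponent $1/2$ under the assumptions used here.

\section{General Theoretical Study of Average Convergence Rate}
\label{secGeneral}

\subsection{Definitions}

Let $f$ be a Borel function on a Borel set $\mathcal D\subset\R^d$. It has the minimal value $f^*$ and the optimal solution set $X^*$. The error of a point is $e(x)=f(x)-f^*$, and the error $e(X)$ of a population is the least error of its individuals.

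EP maintains a population $X_t=(x_{t,1},\dots,x_{t,\mu})\in\mathcal D^\mu$. A generation consists of two steps.
\begin{enumerate}
\item (Mutation). Draw random vectors $z_{t,1},\dots,z_{t,\mu}$, not necessarily independent, and form the children $x_{t,i}+z_{t,i}$.
\item (Selection). Choose the individuals of $X_{t+1}$ among the parents and those children which lie in $\mathcal D$.
\end{enumerate}
Selection is arbitrary. It may be random or non-elitist, and it may depend on $f$ and on the whole history. The \emph{(1+1) EP} is the special case where $\mu=1$ and the child is accepted exactly when it lies in $\mathcal D$ and is strictly better than its parent.

Let $\mathcal H_t$ be the history up to the formation of $X_t$. A \emph{mutation law} is the conditional distribution of $z_{t,i}$ given $\mathcal H_t$. EP is \emph{landscape-invariant}, or \emph{invariant}, if this is a fixed probability measure for each $i$.

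Put $e_t=\E[e(X_t)]$ and assume $0<e_0<\infty$. Since $1-u\le-\ln u$,
\begin{equation}\label{equLog}
ACR_t\le \frac1t\ln\frac{e_0}{e_t}.
\end{equation}
The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about $0$ in $\R^d$ is $B(r)$, and Lebesgue measure is $\vol$. Sums of sets are Minkowski sums, and $Q^{[k]}=Q+\dots+Q$ with $k$ terms. Asymptotic notation refers to a fixed problem and a fixed algorithm.

\subsection{Assumptions}

The upper bounds on the ACR use two conditions.
\begin{enumerate}
\item (Error bound). The set $X^*$ consists of $N$ points, $1\le N<\infty$, and there are $c_0,\alpha>0$ such that
\begin{equation}\label{conError}
e(x)\ge c_0\min\{\dist(x,X^*),1\}^{\alpha},\qquad x\in\mathcal D.
\end{equation}
\item (Mutation budget). For each $t\ge1$ there is a non-random finite Borel measure $\nu_t$ on $\R^d$ such that, almost surely,
\begin{equation}\label{conBudget}
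\Pr(z_{s,i}\in A\mid\mathcal H_s)\le\nu_t(A)\qquad\text{for all $s<t$, all $i$ and all Borel sets $A$.}
\end{equation}
Its mass $\kappa_t=\nu_t(\R^d)\ge1$ is called the \emph{mutation budget}.
\end{enumerate}

Suppose that all laws which may be used in the first $t$ generations belong to a fixed list of $k$ laws. Their sum satisfies (\ref{conBudget}) with $\kappa_t=k$, however the choice among them is made. So the budget is bounded for invariant mutation, for periodic schedules, and for adaptive choice among finitely many invariant operators.

By the \L ojasiewicz inequality, (\ref{conError}) holds for every function that is analytic near a compact box $\mathcal D$. The condition is not assumed in~\cite{ChenHe}, but no rate is possible without some growth condition. To see this, run the (1+1) EP with standard Gaussian mutation on $f(x)=h(|x|)$, $x\in B(1)$, where $h$ is continuous and strictly increasing with $h(0)=0$. The run does not depend on $h$, and $\Pr(|x_t|>r)\le\exp(-cr^dt)$ for some $c>0$ and all $r\le 1$. Given any strictly decreasing sequence $r_t\to0$, choose $h$ with $h(r_t)\le 2^{-t}$. Then $ACR_t=\Omega(r_t^d)$.

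\subsection{Analysis of EP with Arbitrary Mutation}

The first step is to find, for any mutation law, a set $Q$ with two properties. Its iterated sums have small volume, and mutations outside $Q$ rarely fall into any given translate of these sums.

\begin{lemma}\label{lemSet}
Let $\nu$ be a Borel measure on $\R^d$ of finite mass $\kappa>0$. Let $m\ge1$ and $T\ge2$ be integers, and let $r>0$. There is a compact set $Q=-Q\supset B(r)$ such that
\begin{align}
&\nu\big((x+Q^{[T]})\setminus Q\big)\le\kappa/m\qquad\text{for all }x\in\R^d,\label{equRare}\\
&\vol(Q^{[T]})\le3^m\,T^{m^2/2+dm}\vol(B(r)).\label{equVolume}
\end{align}
\end{lemma}

\begin{proof}
Start with $Q_0=B(r)$. If $Q_j$ violates (\ref{equRare}) at a point $x_{j+1}$, put
\[
Q_{j+1}=\{0,x_{j+1},-x_{j+1}\}+Q_j^{[T]}.
\]
This set is compact and symmetric. It contains both $Q_j$ and $x_{j+1}+Q_j^{[T]}$, so $\nu(Q_{j+1})>\nu(Q_j)+\kappa/m$. Since $\nu$ has mass $\kappa$, the construction stops at some $j\le m-1$. Then $Q=Q_j$ satisfies (\ref{equRare}).

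By induction on $j$,
\[
Q_j^{[T]}=\Big\{\sum_{i=1}^jn_ix_i:\ n_i\in\mathbb Z,\ |n_i|\le T^{j-i+1}\Big\}+B(T^{j+1}r).
\]
The first set has at most $\prod_{l=1}^j(2T^l+1)\le3^mT^{m^2/2}$ points. The second has volume at most $T^{dm}\vol(B(r))$. This proves (\ref{equVolume}).
\end{proof}

The next theorem is the main upper bound.

\begin{theorem}\label{theUpper}
Assume (\ref{conError}) and (\ref{conBudget}). There is a Lebesgue null set $\mathcal N\subset\R^d$, depending only on $X^*$, $\mu$ and the measures $\nu_t$, with the following property. If $\Pr(X_{t_0}\cap\mathcal N=\emptyset)>0$ for some $t_0\ge0$, then for any selection rule and all sufficiently large $t$,
\begin{equation}\label{equMain}
ACR_t\le(16\alpha+3)\left(\frac{\mu^2N^2\kappa_t^2\ln t}{t}\right)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
(1) We first define $\mathcal N$. For $t\ge2$, put $b=\mu N\kappa_t\ge1$ and $\eta=(b^2\ln t/t)^{1/3}$. If $\eta\ge1/2$, then (\ref{equMain}) holds because $ACR_t\le1$, and we put $U_t=\emptyset$. Otherwise, define $m$, $T$ and $r\in(0,1)$ by
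\[
m=\lceil b/\eta\rceil,\qquad T=t+1,\qquad r^{-d}=3^m\,T^{m^2/2+dm+2}.
\]
We have $2\le m\le2b/\eta$ and $3\le T\le t^2$. Hence
\begin{equation}\label{equRadius}
\ln\frac1r\le\Big(m+\frac{m^2}2+m+2\Big)\ln T\le4m^2\ln t\le\frac{16b^2\ln t}{\eta^2}=16\eta t.
\end{equation}
Apply Lemma~\ref{lemSet} to $\nu_t,m,T,r$, and put $U_t=X^*+Q^{[T]}$. By (\ref{equVolume}), $\vol(U_t)\le N\vol(B(1))\,T^{-2}$. Let $\mathcal N$ be the set of points which lie in infinitely many $U_t$. It is a null set by the Borel--Cantelli lemma.

A population that avoids $\mathcal N$ avoids $U_t$ for all large $t$. By Fatou's lemma, there is $p>0$ such that $\Pr(X_{t_0}\cap U_t=\emptyset)\ge p$ for all large $t$.

(2) Fix such a $t>t_0$ with $\eta<1/2$. For $t_0\le s\le t$, consider the event
\[
A_s=\big\{X_s\cap(X^*+Q^{[T-s]})=\emptyset\big\}.
\]
The sets $Q^{[k]}$ increase with $k$, because $0\in Q$. In particular, $\Pr(A_{t_0})\ge p$.

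Suppose that $s<t$, that $A_s$ holds and that $A_{s+1}$ fails. No parent lies in $X^*+Q^{[T-s-1]}$, so for some $i$ and some $x^*\in X^*$,
\[
x_{s,i}+z_{s,i}\in x^*+Q^{[T-s-1]}.
\]
If $z_{s,i}\in Q$, the symmetry of $Q$ would give $x_{s,i}\in x^*+Q^{[T-s]}$, contrary to $A_s$. Therefore
\[
z_{s,i}\in\big(x^*-x_{s,i}+Q^{[T]}\big)\setminus Q.
\]
By (\ref{conBudget}) and (\ref{equRare}), this has conditional probability at most $\kappa_t/m$ given $\mathcal H_s$. There are $\mu N$ pairs $(i,x^*)$, and $b/m\le\eta$. Thus $\Pr(A_{s+1})\ge(1-\eta)\Pr(A_s)$, and
\[
\Pr(A_t)\ge p(1-\eta)^t\ge p\exp(-2\eta t).
\]

(3) On $A_t$, every individual is at distance more than $r$ from $X^*$, since $B(r)\subset Q$. From (\ref{conError}) and (\ref{equRadius}),
\begin{equation}\label{equErrorLower}
e_t\ge c_0\,p\exp\big(-(16\alpha+2)\eta t\big).
\end{equation}
Because $\eta t\ge t^{2/3}(\ln t)^{1/3}\to\infty$, (\ref{equMain}) follows from (\ref{equLog}).
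\end{proof}

The condition on $\mathcal N$ is mild. For given measures $\nu_t$, it holds with $t_0=0$ for almost every fixed $X_0$, and for every random $X_0$ whose individuals have densities. For the invariant (1+1) EP whose mutation has a density, (\ref{equMain}) holds from every non-optimal $x_0$. Indeed, either the algorithm never moves and $ACR_t=0$, or $\Pr(x_1\notin\mathcal N)\ge\Pr(x_1\ne x_0)>0$.

Two consequences follow directly from (\ref{equMain}) and (\ref{equErrorLower}).

\begin{corollary}\label{corMain}
Assume the conditions of Theorem~\ref{theUpper}.

(1) If the mutation budget is bounded, in particular if EP is invariant, then for some $C$ and all large $t$,
\[
ACR_t\le C(\ln t/t)^{1/3},\qquad e_t\ge\exp\big(-Ct^{2/3}(\ln t)^{1/3}\big).
\]

(2) If the ACR is linear, then $\kappa_t=\Omega(\sqrt{t/\ln t})$.
\end{corollary}

Note: the exceptional set cannot be removed for general laws. If the mutation law has an atom at $x^*-x_0$ for some $x^*\in X^*$, the (1+1) EP started from $x_0$ has a linear ACR.

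\section{Case Study of the Optimal Exponent}
\label{secCase}

\subsection{A Fitness-level Estimate}

The lower bounds on the ACR use a standard form of the fitness-level method~\cite{Wegener}.

\begin{lemma}\label{lemLevel}
Let $F_0\supset F_1\supset\dots\supset F_J$ be Borel sets. Suppose that the process $x_s$ stays in $F_0$ and never leaves a set $F_i$ after entering it. Suppose also that for $t_1\le s<t_2$ and $1\le i\le J$,
\[
\Pr(x_{s+1}\in F_i\mid\mathcal H_s)\ge q\qquad\text{whenever }x_s\in F_{i-1}\setminus F_i.
\]
Then $\Pr(x_{t_2}\notin F_J)\le2^J\exp(-q(t_2-t_1)/2)$.
\end{lemma}

\begin{proof}
Let $V=2^{J-i}$ on $F_{i-1}\setminus F_i$ and $V=0$ on $F_J$. The value $V(x_s)$ never increases. For $t_1\le s<t_2$, it is at least halved with conditional probability at least $q$. So $\E[V(x_{t_2})]\le2^J(1-q/2)^{t_2-t_1}$. The claim follows because $V\ge1$ outside $F_J$.
\end{proof}

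\subsection{Construction of the Objective Function}

The idea is to read $m$ digits of a point, in base $2^m$, as coordinates in a space of dimension $md$. A sphere function in this space can be minimized with $O(m)$ kinds of steps. Doing so fixes all $m$ digits, and thus reduces the distance to the optimum by a factor of about $2^{m^2}$.

\begin{lemma}\label{lemStage}
There are $C_1,c_1>0$, depending only on $d$, such that the following holds for every integer $m\ge2d$. There exist a family $\mathcal P_m$ of at most $C_1m$ symmetric probability laws with densities on $\R^d$, a number $\lambda_m\in[2^{-5m^2},2^{-m^2}]$, and compact sets
\[
B(1)=E_0\supset E_1\supset\dots\supset E_I=B(\lambda_m),\qquad I\le C_1m^2,
\]
such that for $1\le i\le I$,
\begin{enumerate}
\item[(a)] $E_i+B(2^{-C_1m^2})\subset E_{i-1}$;
\item[(b)] for each $x\in E_{i-1}\setminus E_i$, some $P\in\mathcal P_m$ satisfies $P(E_i-x)\ge c_1$.
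\end{enumerate}
\end{lemma}

\begin{proof}
The sets and laws are first built on a larger scale. Put $M=2^m$ and $n=md$. Consider the group $\Lambda=\R^d\times(\mathbb Z^d)^{m-1}\subset\R^n$. For $y=(y_0,\dots,y_{m-1})\in\Lambda$ and $s\ge0$, define
\[
\pi(y)=\sum_{j=0}^{m-1}M^jy_j\in\R^d,\qquad G(s)=\{\pi(y):y\in\Lambda,\ |y|^2\le s\}.
\]
The set $G(s)$ is compact, and $G(s)=B(\sqrt s)$ for $s<1$. Since the block $y_0$ is real,
\begin{equation}\label{equGrow}
G(s')+B(\sqrt s-\sqrt{s'})\subset G(s),\qquad0\le s'\le s.
\end{equation}
Moreover,
\begin{equation}\label{equBalls}
B(M^{m+1}/2)\subset G(M^4),\qquad G(2M^4)\subset B(3M^{m+1}).
\end{equation}
The second inclusion follows from $|\pi(y)|\le2M^{m-1}|y|$. For the first, let $|x|\le M^{m+1}/2$. Expand the absolute value of each coordinate of $x$ into $m$ digits in base $M$, with a real last digit and an unrestricted leading digit, and restore the signs. This gives $x=\pi(y)$ with $|y_{m-1}|\le M^2/2$ and all other entries in $(-M,M)$. As $\sqrt n\le m\le M/2$, we get $|y|\le M^2/2+M\sqrt n\le M^2$.

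(1) \emph{The sets.} Let $s_0=3/4$ and $s_{k+1}=s_k+\Delta_k$, where
\[
\Delta_k=\begin{cases}1/4,&s_k<4n^2,\\ s_k/(16n),&s_k\ge4n^2.\end{cases}
\]
Let $K$ be the first index with $s_K\ge M^4$. Then $s_K\le2M^4$ and $K=O(n^2+nm)=O(m^2)$. The chain of sets is
\begin{equation}\label{equChain}
B(4M^{m+1})\supset G(s_K)\supset\dots\supset G(s_0)=B(\sqrt3/2).
\end{equation}
Put $\delta=1/(24n)$. Both $\sqrt{s_{k+1}}-\sqrt{s_k}$ and $\sqrt{s_k}-\sqrt{s_k-\Delta_k}$ are at least $\Delta_k/(3\sqrt{s_k})\ge\delta$. So (\ref{equGrow}) gives
\begin{equation}\label{equGap}
G(s_k)+B(\delta)\subset G(s_{k+1}),\qquad G(s_k-\Delta_k)+B(\delta)\subset G(s_k).
\end{equation}
By (\ref{equBalls}), also $G(s_K)+B(\delta)\subset B(4M^{m+1})$.

(2) \emph{The laws.} One law is uniform on $B(5M^{m+1})$. It moves any point of $B(4M^{m+1})$ into $B(M^{m+1}/2)\subset G(s_K)$ with probability $10^{-d}$. This settles the first step of (\ref{equChain}).

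The other laws are those of $\pi(W)+u$. Here $u$ is uniform on $B(\delta)$ and independent of $W$, and $W\in\Lambda$ is one of the following $O(m)$ symmetric random vectors:
\begin{enumerate}
\item[(i)] for each integer coordinate of $\Lambda$, its unit vector with a uniform random sign;
\item[(ii)] $(\theta,0,\dots,0)$, where $\theta$ is uniform on the unit sphere of $\R^d$;
\item[(iii)] for each $j\in\{0,\dots,2m\}$, the vector $2^j\xi$, where $\xi$ is uniform on $\{-1,1\}^n$.
\end{enumerate}

(3) \emph{The success probability.} Let $x\in G(s_{k+1})\setminus G(s_k)$ with $k<K$. Then $x=\pi(y)$ for some $y\in\Lambda$ with $s_k<|y|^2\le s_{k+1}$. By (\ref{equGap}), the child $x+\pi(W)+u=\pi(y+W)+u$ lies in $G(s_k)$ whenever
\begin{equation}\label{equSuccess}
|y+W|^2\le s_k-\Delta_k.
\end{equation}
There are two cases.

If $s_k<4n^2$, it suffices to reduce $|y|^2$ by $1/2$. When some integer coordinate of $y$ is nonzero, the corresponding vector (i) reduces $|y|^2$ by at least $1$ with probability $1/2$. Otherwise $|y_0|>\sqrt3/2$, and we use (ii). The event $\langle y_0,\theta\rangle\le-0.9|y_0|$ has a positive probability depending only on $d$. On this event the reduction is at least $0.9\sqrt3-1>1/2$.

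If $s_k\ge4n^2$, then $R=|y|$ lies in $(2n,\sqrt2M^2]$. Choose $h=2^j$ with $R/(4n)<h\le R/(2n)$. Then $0\le j\le2m$, and we use (iii). The variable $S=\langle y,\xi\rangle$ is symmetric, with $\E[S^2]=R^2$ and $\E[S^4]\le3R^4$. The Paley--Zygmund inequality gives $\Pr(S^2\ge R^2/4)\ge3/16$, so $\Pr(S\le-R/2)\ge3/32$. On this event,
\[
|y+h\xi|^2\le R^2-hR+h^2n\le R^2-\frac{hR}2\le s_k\Big(1+\frac1{16n}\Big)\Big(1-\frac1{8n}\Big)\le s_k-\Delta_k.
\]

In both cases, (\ref{equSuccess}) has probability bounded below by a positive constant depending only on $d$. Finally, divide all sets and mutation vectors by $4M^{m+1}$. Then $\lambda_m=\sqrt3\cdot2^{-m^2-m-3}$, and the gap $\delta/(4M^{m+1})$ is at least $2^{-C_1m^2}$ for a suitable $C_1$.
\end{proof}

These chains are now joined together. For $\ell\ge1$, let $m_\ell=d\,2^\ell$. Put $r_0=1$ and $r_\ell=r_{\ell-1}\lambda_{m_\ell}$. \emph{Stage} $\ell$ consists of the sets $E_1,\dots,E_I$ and the laws of Lemma~\ref{lemStage} for $m=m_\ell$, all scaled by $r_{\ell-1}$. Listing the stages in order gives compact sets
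\[
B(1)=F_0\supset F_1\supset F_2\supset\cdots,
\]
and stage $\ell$ ends with a set $F_{J_\ell}=B(r_\ell)$. Let $\mathcal Q_\ell$ be the family of all laws from stages $1,\dots,\ell$. Summing geometric series gives a constant $C_2\ge1$, depending only on $d$, such that
\begin{equation}\label{equCounts}
J_\ell\le C_24^\ell,\qquad|\mathcal Q_\ell|\le C_22^\ell,\qquad r_\ell\le2^{-4^\ell},
\end{equation}
and such that every set $F_i$ of stage $\ell$ satisfies
\begin{equation}\label{equDelta}
F_i+B(\delta_i)\subset F_{i-1},\qquad\text{where }\delta_i=2^{-C_24^\ell}.
\end{equation}
The objective function is
\begin{equation}\label{equFunction}
f_D(x)=\sum_{i\ge1}2^{-i}\min\{\dist(x,F_i),\delta_i\},\qquad x\in B(1).
\end{equation}

\begin{lemma}\label{lemFunction}
The function $f_D$ is $1$-Lipschitz, has the unique optimal solution $0$ with $f_D(0)=0$, and satisfies (\ref{conError}). Every $F_i$ with $i\ge1$ is a sublevel set of $f_D$.
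\end{lemma}

\begin{proof}
The Lipschitz property and $f_D(0)=0$ are clear from (\ref{equFunction}). Put $\varepsilon_i=\sum_{k>i}2^{-k}\delta_k$. If $x\in F_i$, the first $i$ terms vanish, so $f_D(x)\le\varepsilon_i$. If $x\notin F_i$, the $i$th term is positive, and by (\ref{equDelta}) every later term takes its largest value. Thus $F_i=\{f_D\le\varepsilon_i\}$.

Let $x\ne0$, and choose $\ell\ge1$ with $r_\ell<|x|\le r_{\ell-1}$. Then $|x|/2\le2^{-4^{\ell-1}}$, and
\[
f_D(x)>\varepsilon_{J_\ell}\ge2^{-J_\ell-1}\,2^{-C_24^{\ell+1}}\ge\tfrac12\,2^{-5C_24^\ell}\ge\tfrac12(|x|/2)^{20C_2}.
\]
This proves uniqueness and (\ref{conError}).
\end{proof}

\subsection{Analysis of Invariant and Adaptive EP}

The following theorem shows that the exponents in Theorem~\ref{theUpper} are optimal in every dimension.

\begin{theorem}\label{theLower}
Consider the (1+1) EP on $f_D$.

(1) There is an invariant mutation with a symmetric density such that, from every $x_0\ne0$,
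\[
ACR_t=\Omega\big(t^{-1/3}/\ln t\big).
\]

(2) For each $\beta\in(0,1/2]$, there is a rule choosing the mutation law from $x_t$ and $t$, with $O(t^\beta)$ laws available in the first $t$ generations, such that, from every $x_0\ne0$,
\[
ACR_t=\Omega\big(t^{(2\beta-1)/3}\big).
\]
In particular, $O(\sqrt t)$ laws suffice for a linear ACR on $f_D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemFunction}, the algorithm never leaves a set $F_i$, and it accepts a child in $F_i$ whenever the parent is outside $F_i$. By Lemma~\ref{lemStage}, for each $i\le J_\ell$ and $x\in F_{i-1}\setminus F_i$, some law in $\mathcal Q_\ell$ moves $x$ into $F_i$ with probability at least $c_1$. Call such a law \emph{suitable} for $x$.

Put $C_3=2(C_2+1)$. Suppose that Lemma~\ref{lemLevel} applies with $J=J_\ell$, with $t_2\le t$, and with
\begin{equation}\label{equEnough}
q(t_2-t_1)\ge C_34^\ell.
\end{equation}
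Since $f_D(x)\le|x|\le1$, it follows from (\ref{equCounts}) that $e_t\le r_\ell+\exp(-4^\ell)\le2\cdot2^{-4^\ell}$. Hence, if $\ell=\ell(t)\to\infty$ and $4^\ell=O(t)$,
\begin{equation}\label{equRate}
ACR_t=\Omega(4^\ell/t).
\end{equation}

(1) In each generation, draw $\ell\ge1$ with probability proportional to $\ell^{-3/2}$, and mutate with a uniformly chosen law from $\mathcal Q_\ell$. This mixture is a single invariant law with a symmetric density. For every $\ell$, Lemma~\ref{lemLevel} applies with $J=J_\ell$, $t_1=0$, $t_2=t$ and $q=c\,\ell^{-3/2}2^{-\ell}$, where $c>0$ is a constant. Take the largest $\ell$ with $8^\ell\ell^{3/2}\le ct/C_3$. Then (\ref{equEnough}) holds and $4^\ell=\Theta(t^{2/3}/\ln t)$. The claim follows from (\ref{equRate}).

(2) Call the generations $2^j\le s<2^{j+1}$ epoch $j$. Put $k_j=\lceil2^{\beta j}\rceil$. Let $\ell_j$ be the largest integer with $8^{\ell_j}\le a\,2^{(1+\beta)j}$, where $a>0$ is a small constant. Use any fixed law until the first epoch with $\ell_j\ge1$.

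From then on, split $\mathcal Q_{\ell_j}$ into at most $k_j$ groups, each of size at most $\lceil C_22^{\ell_j}/k_j\rceil$. The laws available in epoch $j$ are the uniform mixtures over these groups. So $O(t^\beta)$ laws are available in the first $t$ generations. At a point outside $B(r_{\ell_j})$, use the first group that contains a suitable law. At other points, use the first group.

Lemma~\ref{lemLevel} applies to epoch $j$ with $J=J_{\ell_j}$, $t_2-t_1=2^j$ and
\[
q=\frac{c_1}2\min\Big\{1,\frac{2^{\beta j}}{C_22^{\ell_j}}\Big\}.
\]
Since $\beta\le1/2$, we have $4^{\ell_j}\le a^{2/3}2^j$. Therefore
\[
q\,2^j\,4^{-\ell_j}\ge\frac{c_1}2\min\Big\{a^{-2/3},\frac1{C_2a}\Big\},
\]
and (\ref{equEnough}) holds if $a$ is small enough. For $2^{j+1}\le t<2^{j+2}$, epoch $j$ is complete and $4^{\ell_j}=\Theta(t^{2(1+\beta)/3})$. The claim follows from (\ref{equRate}).
\end{proof}

By Theorems~\ref{theUpper} and~\ref{theLower}, the invariant EP in part (1) has $ACR_t=t^{-1/3+o(1)}$ from every non-optimal initial point. For a budget of order $t^\beta$ with $0<\beta\le1/2$, the two bounds differ by a factor $O((\ln t)^{1/3})$.

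\section{Theoretical Analysis of Regular Invariant Mutation}
\label{secRegular}

\subsection{Regular Mutation}

The mutation in Theorem~\ref{theLower} makes long steps with very high precision. The usual operators do not. Call a law $\nu$ \emph{regular} if there is a non-increasing function $g:(0,1]\to(0,\infty)$ with $\int_0^1g(s)\,ds<\infty$ such that
\begin{equation}\label{conRegular}
\nu\{z:|z|\ge s,\ |z-y|\le r\}\le r\,g(s)\qquad\text{for all }y\in\R^d,\ r>0,\ s\in(0,1].
\end{equation}
This covers two kinds of mutation.
\begin{itemize}
\item \textbf{Bounded densities.} A ball of radius $r$ has probability at most $\min\{1,Cr^d\}\le C^{1/d}r$, so $g$ can be constant. This includes the laws considered in~\cite{ChenHe}. For these laws, a union bound over $t$ generations with $r$ of order $1/t$ already gives $ACR_t\le O(\ln t/t)$ under (\ref{conError}).
\item \textbf{Unimodal coordinates.} Suppose that each coordinate $z_j$ has, apart from a possible atom at $0$, a density $h_j(|\cdot|)$ with $h_j$ non-increasing. If $|z|\ge s$, then some $|z_j|\ge s/\sqrt d$. So (\ref{conRegular}) holds with $g(s)=1+2\sum_jh_j(s/\sqrt d)$. This includes all scale mixtures of centered Gaussian and Cauchy mutation, whose densities may be unbounded.
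\end{itemize}

\subsection{Analysis of Regular Invariant EP}

For regular mutation there are no exceptional initial points, and the upper bound is stronger.

\begin{theorem}\label{theSquare}
Assume (\ref{conError}). For invariant EP with regular mutation laws, any selection rule and any fixed non-optimal $X_0$,
\[
\sum_{t\ge1}\max\{ACR_t,0\}^2<\infty\qquad\text{and}\qquad\max\{ACR_t,0\}=o(t^{-1/2}).
\]
\end{theorem}

\begin{proof}
By adding the functions $g$, we may use one $g$ for all $\mu$ laws. Let $S_0=\{|z|\ge1\}$ and $S_k=\{2^{-k}\le|z|<2^{1-k}\}$ for $k\ge1$. Put $w_k=2^{-k}g(2^{-k})$. Then $\sum_{k\ge0}w_k\le2\int_0^1g<\infty$. By (\ref{conRegular}), each mutation law $\nu$ satisfies
\begin{equation}\label{equShell}
\nu\big(S_k\cap(y+B(r))\big)\le2^kw_kr\quad(k\ge0),\qquad\nu(S_k)\le2w_k\quad(k\ge1).
\end{equation}
Following the idea of~\cite{DRWW}, define
\[
\psi(u)=\sum_{k\ge0}w_k2^{-|u-k|/2},\qquad\Phi(L)=\int_0^L\frac{du}{\psi(u)}.
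\]
The function $\psi$ is positive, continuous, bounded and integrable. It satisfies $\psi(u+h)\ge2^{-h/2}\psi(u)$ for $h\ge0$.

(1) Define $L_t\ge0$ by letting $2^{-L_t}$ be the least value of $\min\{\dist(x,X^*),1\}$ over all individuals of $X_0,\dots,X_t$. We bound the drift of $\Phi(L_t)$. Condition on $\mathcal H_t$, and suppose that $L=L_t$ is finite.

If $L_{t+1}>L+h$ with $h>0$, then some child lies within $2^{-L-h}$ of $X^*$, while its parent is at distance at least $2^{-L}$. Let $p_k(h)$ be the conditional probability that there is such a child whose mutation vector lies in $S_k$.

If $k\le L+2$, then (\ref{equShell}) gives $p_k(h)\le\mu Nw_k2^{k-L-h}$. Thus
\[
\int_0^\infty2^{h/2}p_k(h)\,dh\le3\mu Nw_k2^{k-L}\le48\mu Nw_k2^{-|k-L|}.
\]

If $k>L+2$, we use that the mutation vector has length at least $2^{-L}(1-2^{-h})$. So $p_k(h)=0$ unless $1-2^{-h}<2^{1+L-k}<1/2$. Since $1-2^{-h}\ge h/2$ on $[0,1]$, this forces $h<2^{2+L-k}<1$. Also $p_k(h)\le2\mu w_k$ by (\ref{equShell}). Hence the same integral is at most $12\mu w_k2^{-|k-L|}$.

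Combining the two cases,
\begin{align*}
\E[\Phi(L_{t+1})-\Phi(L)\mid\mathcal H_t]
&=\int_0^\infty\frac{\Pr(L_{t+1}>L+h\mid\mathcal H_t)}{\psi(L+h)}\,dh\\
&\le\frac1{\psi(L)}\sum_{k\ge0}\int_0^\infty2^{h/2}p_k(h)\,dh\le48\mu N.
\end{align*}
By induction, every $L_t$ is almost surely finite, and $\E[\Phi(L_t)]\le Ct/2$ for some constant $C$ and all $t\ge1$.

(2) The function $\Phi$ is an increasing bijection of $[0,\infty)$. Let $\varphi$ be its inverse. Markov's inequality gives $\Pr(L_t\le\varphi(Ct))\ge1/2$. By (\ref{conError}), $e_t\ge(c_0/2)\,2^{-\alpha\varphi(Ct)}$. By (\ref{equLog}), for some constant $C'>0$,
\begin{equation}\label{equPhi}
ACR_t\le\frac{\alpha\varphi(Ct)+C'}t.
\end{equation}
We have $\varphi(0)=0$ and $\varphi'=\psi\circ\varphi$. Hardy's inequality~\cite{HLP} and a change of variable give
\[
\int_0^\infty\frac{\varphi(u)^2}{u^2}\,du\le4\int_0^\infty\varphi'(u)^2\,du=4\int_0^\infty\psi(v)\,dv<\infty.
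\]
For $t\ge1$ and $u\in[t,t+1]$, we have $\varphi(Ct)/t\le2\varphi(Cu)/u$. So the right side of (\ref{equPhi}) is square-summable. Finally, $\varphi(t)^2/t\le\int_t^\infty\varphi(u)^2u^{-2}\,du\to0$, which proves the second claim.
\end{proof}

\subsection{Case Study of Gaussian Mixtures}

The series condition in Theorem~\ref{theSquare} is exact. Consider a function $f$ on $\mathcal D=\R^d$ that attains its minimum, has an $H$-Lipschitz gradient, and satisfies the Polyak--\L ojasiewicz inequality
\begin{equation}\label{conPL}
|\nabla f(x)|\ge\gamma\sqrt{e(x)},\qquad x\in\R^d,
\end{equation}
with $H,\gamma>0$. Examples are the sphere function and all strongly convex functions with a Lipschitz gradient.

\begin{theorem}\label{theConverse}
Let $a_t\ge0$ be non-increasing with $\sum_ta_t^2<\infty$. There is a scale mixture of centered Gaussian laws such that the invariant (1+1) EP with this mutation satisfies $ACR_t\ge a_t$ for all large $t$, on every function above and from every non-optimal $x_0$.
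\end{theorem}

\begin{proof}
(1) We first define the mutation. By increasing $a_t$, we may assume $a_t\ge t^{-2/3}$. Cauchy's condensation test gives $\sum_{j\ge0}2^ja_{2^j}^2<\infty$. Choose numbers $\omega_j\ge1$ which tend to infinity so slowly that $\sum_j\omega_j^32^ja_{2^j}^2<\infty$. Put $K_j=\lceil\omega_j2^ja_{2^j}\rceil$. Then $K_j\to\infty$ and $\sum_j\omega_jK_j^22^{-j}<\infty$.

Draw $j$ with probability $c\,\omega_jK_j^22^{-j}$, where $c$ is the normalizing constant. Then draw $k$ uniformly from $\{1,\dots,K_j\}$, and put $z=2^{-k}\xi$ with $\xi$ standard Gaussian. For every $j$, each $k\le K_j$ is used with probability at least $c\,\omega_jK_j2^{-j}$.

(2) Next we estimate one step. Put $\tau=\min\{\gamma/(4H),\,1/\gamma,\,e_0^{-1/2}\}$ and $\rho=1-\gamma\tau/4\in(0,1)$. Suppose that $\tau^{-2}4^{-K_j}<e(x)\le e_0$. Then some $\sigma=2^{-k}$ with $1\le k\le K_j$ satisfies
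\[
\tau\sqrt{e(x)}/2\le\sigma<\tau\sqrt{e(x)}.
\]
The event that $|\xi|\le2$ and $\langle\nabla f(x),\xi\rangle\le-|\nabla f(x)|$ has a probability $c_d>0$ depending only on $d$. On this event, the Lipschitz gradient and (\ref{conPL}) give
\[
e(x+\sigma\xi)\le e(x)-\sigma\gamma\sqrt{e(x)}+2H\sigma^2\le e(x)-\tfrac12\sigma\gamma\sqrt{e(x)}\le\rho\,e(x).
\]

(3) Let $2^j\le t<2^{j+1}$ with $j$ large. Let $J$ be the largest integer with $\rho^Je_0\ge\tau^{-2}4^{-K_j}$. Then $J=\Theta(K_j)$ and $\rho^J=O(4^{-K_j})$. Apply Lemma~\ref{lemLevel} with $F_i=\{x:e(x)\le\rho^ie_0\}$ and $q=c_dc\,\omega_jK_j2^{-j}$. Since $\omega_j\to\infty$, for large $j$ we get
\[
\frac{e_t}{e_0}\le\rho^J+2^J\exp(-c_dc\,\omega_jK_j/2)\le2^{-K_j}.
\]
Also $K_j\le t$ for large $j$, because $K_j^22^{-j}\to0$. Therefore
\[
ACR_t\ge1-2^{-K_j/t}\ge\frac{K_j}{2t}\ge\frac{\omega_j}4a_{2^j}\ge a_t
\]
for all large $t$.
\end{proof}

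Theorems~\ref{theSquare} and~\ref{theConverse} classify the non-increasing rates that regular invariant mutation can achieve on the sphere function. For example, the rate $t^{-1/2}(\ln t)^{-\theta}$ can be achieved if and only if $\theta>1/2$.

\section{Conclusions}
\label{secConclusions}

This paper gives sharp quantitative forms of Chen and He's theorem on landscape-invariant EP, for problems with finitely many optimal solutions and a H\"older error bound. With arbitrary invariant mutation and selection, and from almost every initial population, the ACR is at most $O((\ln t/t)^{1/3})$. The exponent $1/3$ is optimal. With regular invariant mutation, the achievable non-increasing rates are exactly the square-summable ones.

The general bound also covers adaptive and time-dependent mutation. A linear ACR requires a mutation budget of $\Omega(\sqrt{t/\ln t})$, and a budget of $O(\sqrt t)$ suffices on the function $f_D$.

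The logarithmic factors in Theorems~\ref{theUpper} and~\ref{theLower} do not match, and their exact order remains open. The function $f_D$ is artificial, so it is also of interest to know whether an irregular invariant mutation can beat the exponent $1/2$ on analytic functions under truncation selection. EAs with recombination are outside the scope of this paper.

\end{document}
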